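# Mutual information sampling is asymptotically Bayes optimal for linear filters of Gaussian signals and random sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Receptive fields and protein–DNA energy matrices are often inferred without a noise model, using the mutual information $I(\theta)$ between the predictions of a filter $\theta$ and $N$ measurements. Kinney and Atwal justified sampling filters in proportion to $e^{NI(\theta)}$ when $N\to\infty$ with the number $d$ of parameters fixed. Here we analyze this method when $N/d$ tends to a finite value $\alpha$. We treat scalar linear filters drawn from a known prior, measurements with finitely many values, and signals that are Gaussian or are sequences with independent positions. The prior is obtained by normalizing independent coordinates that are Gaussian or have a symmetric, bounded density of bounded support. Information is estimated from a histogram whose number of bins grows within stated limits. The unknown noise function is arbitrary for Gaussian signals and almost everywhere continuous for sequences.

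We prove that, whenever any method can find a filter correlated with the true one, and for all but countably many $\alpha$, sampled filters have the same limiting overlaps as draws from the Bayesian posterior that uses the correct noise function. They therefore attain the best possible accuracy, and their spread reports that accuracy correctly. The same holds for $e^{\beta NI(\theta)}$ at every fixed $\beta>1$, although the sampled filters then overfit the data completely.

## 1 Introduction

This paper asks how much is lost by not knowing the noise of an experiment when the amount of data is only proportional to the number of parameters. We study experiments of the form

$$
S\ \xrightarrow{\ \text{filter }\theta\ }\ R=\theta\cdot S\ \xrightarrow{\ \text{noise function }\pi(M|R)\ }\ M. \tag{1}
$$

The signal $S\in\mathbb R^d$ and the measurement $M$ are observed, while the representation $R$ is hidden. In sensory neuroscience, $\theta$ is a receptive field and $M$ records a spike. In massively parallel assays, $S$ encodes a DNA sequence, $\theta$ is an energy matrix, and $M$ is a sorting bin (Kinney et al., 2010).

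Because $\pi$ is seldom known, filters are often scored by the mutual information $I(\theta)=I[R;M]$ (Paninski, 2003; Sharpee et al., 2004; Kinney et al., 2007). Kinney and Atwal (2014) showed that this score agrees, in the large data limit, with likelihood optimized over $\pi$. They argued that sampling from $e^{NI(\theta)}$ gives appropriate error bars in all directions except the "diffeomorphic modes," which for Eq. 1 are the offset and scale of $R$. Related efficiency results are known when $d$ is fixed (Delecroix et al., 2003; Kouh and Sharpee, 2009).

These arguments do not apply when $N$ is proportional to $d$. Every estimate of the filter then stays a finite angle from the truth, so the representations needed to calibrate $\pi$ are never available. There are also enough filters for some of them to display spurious structure (Bickel et al., 2018). In fact we will see that, for Gaussian signals, a filter orthogonal to the true one can appear almost perfectly informative.

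Barbier et al. (2019) computed the best accuracy attainable in this regime when $\pi$ is *known*. Work on unknown noise has treated message passing with a parametric noise function (Kamilov et al., 2014), and convex estimators in single-index models (Bellec, 2022; Sawaya et al., 2024). To our knowledge, no method has been shown to reach the known-noise optimum for an unrestricted noise function, and mutual information sampling has not been analyzed in this regime.

We first specify the experiments and recall the known-noise benchmark. We then show that mutual information sampling reaches this benchmark, for the signals and priors of Section 2.1, at every $\alpha$ above the learning threshold other than phase transitions. The proof rests on two observations. A sampled filter is related to the data almost as if it had generated them, through some noise function. And the entropy of the data, viewed as a function of sample size, determines the accuracy of inference whatever that noise function is.

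Throughout, $\theta^*$ and $\pi^*$ are the true filter and noise function, $D_n=\{S_i,M_i\}_{i=1}^n$, and $D=D_N$. The letter $G$ denotes a standard Gaussian scalar or vector, and $L^2$ refers to Gaussian measure. Densities of data are taken with respect to the signal distribution $p(S)$ and counting measure on $M$. Limits are as $d\to\infty$ with $N/d\to\alpha\in(0,\infty)$. Random quantities converge in probability unless stated otherwise.

## 2 Inference with a known noise function

### 2.1 Experiments

Measurements take values in a fixed set $\{1,\dots,K\}$. The noise function $\pi^*$ does not depend on $d$ and is not almost everywhere constant. Given $\theta^*$, the pairs $(S_i,M_i)$ are independent and identically distributed. Signals have mean zero and identity covariance, and come from one of two ensembles.

* **(G)** $S$ is Gaussian, and $\pi^*$ is any measurable noise function.
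* **(L)** $S$ consists of independent blocks of uniformly bounded norm, and $\pi^*$ is almost everywhere continuous.

After whitening, case (L) covers any library of sequences whose positions are independent and whose letter probabilities are bounded below.

We remove the diffeomorphic modes by taking $|\theta|=1$. The true filter is drawn from the prior $p(d\theta)$, defined as the law of $x/|x|$. Here $x_1,\dots,x_d$ are independent with a fixed symmetric law $P_0$ of unit variance, which is either Gaussian or has a bounded density of bounded support. Gaussian $P_0$ gives the uniform prior. In case (L) we condition the prior on $\|\theta\|_\infty\le d^{-1/2}\log d$, an event whose probability tends to one.

To estimate information, we divide the real line into $B$ intervals of equal Gaussian probability. We assume $B\to\infty$, with $B=o(N)$ in case (G) and $B\le d^{1/7}$ in case (L).

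### 2.2 The optimal overlap

Let $e_k$ be the orthonormal Hermite polynomials. For unit vectors $\theta,\theta'$,

$$
\mathbb E\,[e_k(\theta\cdot G)\,e_l(\theta'\cdot G)]=\delta_{kl}\,(\theta\cdot\theta')^k. \tag{2}
$$

Any noise function can be written $\pi=\sum_kA_k(\pi)e_k$, with $A_k\in\mathbb R^K$ and $\sum_k|A_k|^2\le1$. Weak convergence in $L^2$ means convergence of each $A_k$. It makes the set of all noise functions a compact metric space.

A filter having squared correlation $q$ with the true one sees the blurred noise function

$$
\pi_q(M|r)=\mathbb E\,\pi(M|\sqrt q\,r+\sqrt{1-q}\,G),\qquad A_k(\pi_q)=q^{k/2}A_k(\pi). \tag{3}
$$

Let $h_\pi(q)$ be the mean entropy of $\pi_q(\cdot|G)$. By Eq. 3, both $\pi_q\in L^2$ and $h_\pi(q)$ are jointly continuous in $(\pi,q)$ for $q<1$. Strict concavity of entropy shows that $h_\pi$ is strictly decreasing unless $\pi$ is constant.

The prior enters through

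$$
s(q)=\inf_{t\ge0}\Big\{\tfrac12t(1-q)-I[x_1;\sqrt t\,x_1+G]\Big\}.
$$

For Gaussian $P_0$ this equals $\frac12[q+\log(1-q)]$, which is a lower bound for every $P_0$. The function $s$ is concave, vanishes at $0$, and is negative for $q>0$. It is therefore continuous and strictly decreasing on $[0,1)$. It tends to $-\infty$ at $1$ because $P_0$ has no atoms. Define

$$
F_\pi(a)=\max_{0\le q<1}\,\{s(q)-a\,h_\pi(q)\}, \tag{4}
$$

and let $q_\pi(a)$ be the largest maximizer. The function $F_\pi(a)$ is jointly continuous, is convex in $a$, and vanishes at $a=0$. Writing $F'_\pi$ for its right derivative, the envelope theorem gives

$$
F_\pi'(a)=-h_\pi(q_\pi(a)),\qquad s(q_\pi(a))=F_\pi(a)-aF_\pi'(a). \tag{5}
$$

The second identity will be essential: the curve $F_\pi$ determines $q_\pi$ without further reference to $\pi$.

We call $\alpha$ *regular* if the maximizer in Eq. 4 is unique for $\pi=\pi^*$ and $a=\alpha$. Distinct maximizers give distinct slopes, so all but countably many $\alpha$ are regular. The function $q_{\pi^*}$ is continuous at regular points, and is positive for all large $\alpha$.

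We use the following case of Theorem 1 of Barbier et al. (2019). For Gaussian signals, the unnormalized filter $x/\sqrt d$, and a fixed Lipschitz noise function $\pi$ with finitely many outputs,

$$
-\tfrac1d\,H[M_1,\dots,M_n\,|\,S_1,\dots,S_n]\to F_\pi(a)\quad\text{when }n/d\to a. \tag{6}
$$

They also identified $q_\pi(a)$ as the overlap achieved by Bayesian inference with known noise. We refer to $p(d\theta|D,\pi^*)$ as the *oracle posterior*.

## 3 Mutual information sampling

For a filter $\theta$, let $\hat\pi_\theta(M|r)$ be the frequency of $M$ among the data whose predictions fall in the same bin as $r$. On empty bins, take it to be uniform. The histogram estimate of information is

$$
\hat I(\theta)=\hat H[M]-\hat H(\theta),\qquad \hat H(\theta)=-\frac1N\sum_{i=1}^N\log\hat\pi_\theta(M_i|\theta\cdot S_i), \tag{7}
$$

where $\hat H[M]$ is the empirical entropy of the measurements. This likelihood form of the estimate is well known (Kinney et al., 2007; Williamson et al., 2015). We sample from

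$$
p_\beta(d\theta|D)\ \propto\ e^{\beta N\hat I(\theta)}\,p(d\theta). \tag{8}
$$

The proposal of Kinney and Atwal corresponds to $\beta=1$.

Mutual information cannot determine the sign of a filter. To *orient* a draw, we replace $\theta$ by $-\theta$, and $\hat\pi_\theta(M|r)$ by $\hat\pi_\theta(M|-r)$, if $\theta\cdot\theta^*<0$.

**Theorem 1.** *Under the assumptions of Section 2.1, let $\alpha$ be regular with $q=q_{\pi^*}(\alpha)>0$. Fix $\beta\ge1$ and $m\ge1$. Given the data, draw $\theta^1,\dots,\theta^m$ independently, each either from $p_\beta$ or from the oracle posterior, and orient them. Put $\theta^0=\theta^*$. Then*

$$
\theta^j\cdot\theta^l\to q\qquad\text{for all }0\le j<l\le m. \tag{9}
$$

*Moreover, the empirical noise function of each oriented draw from $p_\beta$ converges weakly to $\pi^*$.*

Thus overlaps cannot distinguish the true filter, oracle samples, and mutual information samples. This settles both the accuracy of the method and the meaning of its error bars.

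**Corollary 2.** *Assume the hypotheses of Theorem 1.*

*(a) Let $\lambda$ and $u$ be the top eigenvalue and unit eigenvector of $\Sigma=\int\theta\theta^{\mathsf T}p_\beta(d\theta|D)$. Then $(u\cdot\theta^*)^2\to q$ and $\lambda\to q$. Every unit vector $v$ computed from the data, even with knowledge of $\pi^*$, satisfies $(v\cdot\theta^*)^2\le q+o(1)$ in probability.*

*(b) In case (G) with the uniform prior, the rank of the true coordinate $\theta^*_1$ among $\theta^0_1,\dots,\theta^m_1$ is asymptotically uniform.*

*Proof.* The traces of $\Sigma^2$ and $\Sigma^3$ are conditional means of cyclic products of overlaps, which are unaffected by orientation. They therefore tend to $q^2$ and $q^3$. Since $\operatorname{tr}\Sigma^3/\operatorname{tr}\Sigma^2\le\lambda\le(\operatorname{tr}\Sigma^2)^{1/2}$, we get $\lambda\to q$, and $\Sigma-q\,uu^{\mathsf T}\to0$ in Frobenius norm. Eq. 9 also gives $\theta^{*\mathsf T}\Sigma\theta^*\to q^2$, so $(u\cdot\theta^*)^2\to q$. The bound on $v$ is Lemma 6 below.

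In (b), the joint law of the filters is rotation invariant. By Eq. 9, $\sqrt d\,(\theta^0_1,\dots,\theta^m_1)$ converges in law to a Gaussian vector with unit variances and all correlations equal to $q<1$. This limit is exchangeable and has no ties. ∎

One might expect Theorem 1 to hold because sampling prevents overfitting. The next result shows that this is not the reason. Note that $\hat I(\theta)\le\hat H[M]\to H[M]$ for every filter.

**Theorem 3.** *Under the assumptions of Section 2.1, let $\alpha>0$ be arbitrary. If $\beta>1$ and $\theta$ is drawn from $p_\beta$, then $\hat I(\theta)\to H[M]$. In case (G), the maximum of $\hat I$ over unit vectors orthogonal to $\theta^*$ also tends to $H[M]$.*

A filter that nearly maximizes $\hat I$ can therefore be worthless. Yet the near-maximizers selected by $p_\beta$ have the same overlaps as oracle samples, and raising $\beta$ above one does not change these overlaps.

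## 4 Sampled filters as true filters

### 4.1 Nearly planted filters

Let $P_\pi$ be the law under which $\theta$ is drawn from the prior and the data are generated from $\theta$ and $\pi$. The density of the data under $P_\pi$ is

$$
Z_n(\pi)=\int p(d\theta)\prod_{i=1}^n\pi(M_i|\theta\cdot S_i).
$$

In case (G), we call every noise function *admissible*. In case (L), the admissible ones are $\pi^*$, those constant on bins, and mixtures of these with the uniform distribution.

A pair $(\theta,D_n)$ is *nearly planted with limit $\pi$* if there are admissible $\pi_d\to\pi$, weakly, such that

$$
\mathrm{KL}\big(\mathrm{law}(\theta,D_n)\,\big\|\,P_{\pi_d}\big)=o(d).
$$

An event that is exponentially unlikely under $P_{\pi_d}$ then has vanishing probability. This follows from the general inequality $\nu(E)\log[1/P(E)]\le\mathrm{KL}(\nu\|P)+\log2$. Transferring properties from a planted model in this way is a device of Achlioptas and Coja-Oghlan (2008).

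The following lemmas are proved in Appendices B, C and D.

**Lemma 4.** *Let $n/d\to a>0$ and $\epsilon>0$. There is $c>0$ such that, for large $d$ and all admissible $\pi$,*

$$
P_\pi\big(|\log Z_n(\pi)-dF_\pi(a)|>\epsilon d\big)\le e^{-cd}. \tag{10}
$$

*In case (L) this remains true if some of the signals are Gaussian. If $(\theta,D_n)$ is nearly planted with limit $\pi$, and $\nu(D_n)$ is the density of its data, then*

$$
\mathbb E\log\nu(D_n)=dF_\pi(a)+o(d). \tag{11}
$$

**Lemma 5.** *Let $\theta$ be drawn from $p_\beta$ with $\beta\ge1$, and write $\hat\pi=\hat\pi_\theta$. Then $H[\hat\pi]=o(d)$, and*

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\theta,D\,|\,\hat\pi)\,\big\|\,P_{\hat\pi}\big)+(\beta-1)N\,\mathbb E\hat H(\theta)=o(d). \tag{12}
$$

*This also holds when $\pi^*$ is constant.*

**Lemma 6.** *Let $(\theta,D_n)$ be nearly planted with nonconstant limit $\pi$, where $n/d\to a>0$. If $v$ is a random unit vector with $I[v;\theta|D_n]=o(d)$, then $(v\cdot\theta)^2\le q_\pi(a)+o(1)$ in probability.*

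*Proof of Theorem 3.* Both terms in Eq. 12 are nonnegative, so $\hat H(\theta)\to0$ when $\beta>1$. In case (G), the part of $S$ orthogonal to $\theta^*$ is independent of $M$. It defines an experiment in dimension $d-1$ with a constant noise function. Apply Eq. 12 to that experiment, with the uniform prior and $\beta=2$. ∎

### 4.2 Predicting the next measurement

Suppose that $\theta^0,\dots,\theta^m$ are all nearly planted with the *same* data $D$. We compare them through the predictions they imply for the $i$th datum given the earlier ones. To simplify these predictions, we reveal a weak observation of the filters:

$$
Y=\big(t,\ \sqrt t\,(\theta^0,\dots,\theta^m)+G\big),\qquad t\text{ uniform on }[0,\sqrt d],
$$

with $t$ and $G$ independent of each other and of everything else. This is the localization method of Eldan (2020), in the form given by El Alaoui and Montanari (2022). It costs little information:

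$$
I[Y;\theta^0,\dots,\theta^m,D]\le(m+1)\sqrt d. \tag{13}
$$

Let $\theta$ be one of the filters, with noise functions $\pi_d\to\pi$. Given $(D_{i-1},Y)$, let $\nu_i$ be the conditional law of $(S_i,M_i)$ and $\mu_i$ the conditional law of $\theta$. Write the mean of $\mu_i$ as $\sqrt{r_i}\,u_i$ with $|u_i|=1$, and put

$$
X_i(M|S)=\int\pi_d(M|\theta'\cdot S)\,\mu_i(d\theta').
$$

**Lemma 7.** *Suppose $\pi$ is nonconstant, and choose $i$ independently and uniformly from $\{1,\dots,N\}$. The following tend to zero:*

*(a) the total variation distance between $\nu_i$ and $p(S)X_i(M|S)$;*

*(b) $r_i-q_\pi(i/d)$ and $\theta\cdot u_i-\sqrt{r_i}$;*

*(c) the $L^2$ distance between $X_i(\cdot|G)$ and $\pi_{r_i}(\cdot|u_i\cdot G)$.*

The proof is in Appendix E. Reading accuracy from increments of entropy, as we do in Lemmas 6 and 7, follows an idea used by Reeves and Pfister (2019) for linear regression.

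### 4.3 Proof of Theorem 1

We work with unoriented draws until the last step.

*Step 1: fixing the noise functions.* Condition on the empirical noise functions of all draws from $p_\beta$. Assign the noise function $\pi^*$ to $\theta^0$ and to the oracle draws, each of which has joint law $P_{\pi^*}$ with $D$ before conditioning.

The conditioning variables have total entropy $o(d)$, so they increase expected KL divergences by $o(d)$. By Lemma 5 and Markov's inequality, with probability tending to one they take values for which all $m+1$ divergences are at most $\epsilon_dd$, where $\epsilon_d\to0$. It suffices to prove the theorem along an arbitrary sequence of such values. By compactness we may pass to a subsequence on which each $(\theta^j,D)$ is nearly planted with some limit $\pi^j$, where $\pi^0=\pi^*$.

Each condition involves only $D$ and one filter. The filters therefore remain independent given $D$.

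*Step 2: equal accuracies.* The left side of Eq. 11 depends only on the law of the data. Hence $F_{\pi^j}=F_{\pi^*}$ on $(0,\alpha)$, and Eq. 5 gives

$$
q_{\pi^j}(a)=q_{\pi^*}(a)\qquad(0<a<\alpha).
$$

These values tend to $q>0$ as $a\uparrow\alpha$. In particular, no $\pi^j$ is constant.

*Step 3: equal directions.* The quantities in Lemma 7 are bounded, so their mean absolute values vanish on average over $i$. We can therefore choose deterministic indices $i\le N$, with $i<\alpha d$ and $i/d\to\alpha$, along which they vanish for all $m+1$ filters. Denote the corresponding vectors and predictions by $u^j$ and $X^j$. By Step 2 and part (b), each $r_i$ tends to $q$, and $\theta^j\cdot u^j\to\sqrt q$.

The law $\nu_i$ is the same for every filter. Part (a) thus gives $\mathbb E_S\|X^j(\cdot|S)-X^0(\cdot|S)\|_1\to0$. By Appendix A this also holds for Gaussian $S$. Part (c) now shows that

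$$
\pi^j_q(\cdot|u^j\cdot G)-\pi^*_q(\cdot|u^0\cdot G)\to0\quad\text{in }L^2.
$$

Put $c_j=u^j\cdot u^0$. By Eq. 2, the squared norm of this difference is

$$
\sum_kq^k\Big(|A_k(\pi^j)-c_j^kA_k(\pi^*)|^2+(1-c_j^{2k})\,|A_k(\pi^*)|^2\Big). \tag{14}
$$

Every term is nonnegative, and $A_k(\pi^*)\ne0$ for some $k\ge1$. Hence $|c_j|\to1$. Moreover, $\pi^j(M|r)=\pi^*(M|\pm r)$ for each sign that $c_j$ takes with nonvanishing probability. Reflection does not change $h_\pi$, so $q_{\pi^j}(\alpha)=q$. We have also found a common direction:

$$
\theta^j\cdot u^0-c_j\sqrt q\to0. \tag{15}
$$

*Step 4: no further correlation.* Fix $j\ne l$. Let $u^0,u'$ be an orthonormal basis of a plane containing $\theta^l$, chosen as a function of $(D,Y,\theta^l)$. By conditional independence and Eq. 13,

$$
I[u^0,u';\theta^j|D]\le I[\theta^l;\theta^j|D]+I[Y;\theta^j|D,\theta^l]=o(d).
$$

Apply Lemma 6, with $a=\alpha$, to $u^0\cos\phi+u'\sin\phi$ for $\phi$ in an arbitrarily fine finite grid. This gives

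$$
(\theta^j\cdot u^0)^2+(\theta^j\cdot u')^2\le q+o(1).
$$

By Eq. 15, $\theta^j\cdot u'\to0$, and so $\theta^j\cdot\theta^l-c_jc_l\,q\to0$. Since $c_0=1$, orientation multiplies $\theta^j$ by the sign of $c_j$ with probability tending to one. This proves Eq. 9, and Step 3 gives the convergence of the oriented noise functions. ∎

## 5 Discussion

For the experiments studied here, mutual information inference does not need the large data limit. At regular $\alpha$, a perfect calibration of the noise function would not improve the limiting correlation with the true filter. That correlation can also be read from the samples themselves, through the eigenvalue in Corollary 2. In case (G) with the uniform prior, rotation invariance shows that the overlap statements about $p_\beta$ hold for every fixed $\theta^*$.

The value of $\hat I$ deserves less trust than the filters sampled from it. Theorem 3 shows that it can approach $H[M]$ however noisy the experiment is. This is compatible with Theorem 1 because $\hat\pi_\theta$ converges only weakly. The overfitting consists of rapid oscillations from bin to bin, and Appendix B shows that such oscillations are averaged away by the remaining uncertainty in the filter.

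Our results have several limits. They give no convergence rates, and they let $B\to\infty$ at fixed $\alpha$. The behavior at $\beta>1$ may require very many bins when $\alpha$ is large. When $q_{\pi^*}(\alpha)=0$, Lemma 6 shows that no method finds a correlated filter, but we have not determined the overlaps between sampled filters. We have not treated multidimensional representations, nonlinear filters, or general natural stimuli. Finally, Theorem 1 describes the distribution in Eq. 8 but does not supply a fast algorithm for sampling it.

## Appendix A: sequence libraries

Consider finitely many averages $U_j(S)=\int g_j(\theta\cdot S)\,\mu_j(d\theta)$, for $j=1,\dots,k$. Each $g_j$ is a component of an admissible noise function, and each $\mu_j$ is a probability measure on the support of the prior. We claim that, for every fixed continuous $\Phi$ on $[0,1]^k$,

$$
\mathbb E\,\Phi(U_1(S),\dots,U_k(S))-\mathbb E\,\Phi(U_1(G),\dots,U_k(G))\to0, \tag{16}
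$$

uniformly in the $g_j$ and $\mu_j$. Only case (L) needs proof. By polynomial approximation of $\Phi$, it suffices to treat products $\prod_jg_j(\theta_j\cdot S)$ with a fixed number of factors.

Given $\epsilon>0$, each $g_j$ lies between smooth functions $g_j^-\le g_j^+$ with values in $[0,1]$, whose Gaussian means differ by at most $\epsilon$, and whose derivatives of order $l\le3$ are $O_\epsilon(B^l)$. For a function constant on bins, modify it within $O(\epsilon/B)$ of the bin edges. For $\pi^*$, use almost everywhere continuity.

Now replace the blocks of $S$ by Gaussian blocks one at a time, following Lindeberg. The blocks have bounded dimension, and their first two moments match the Gaussian ones. By Taylor's theorem, the mean of any product of the $g_j^\pm$ changes by at most

$$
O_\epsilon(B^3)\sum_j\sum_{\text{blocks }b}|\theta_{j,b}|^3=O_\epsilon(B^3d^{-1/2}\log d)\to0.
$$

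Letting $\epsilon\to0$ proves Eq. 16.

## Appendix B: marginal likelihood

**The prior.** We need two properties.

* **(P1)** Its density with respect to uniform measure on the sphere is at most $C^d$.
* **(P2)** For each $\delta>0$ there is $c>0$ such that, for large $d$, the $\delta$-neighborhood of any set of mass at least $1/2$ has mass at least $1-e^{-cd}$.

For Gaussian $P_0$, (P1) is immediate and (P2) is Lévy's inequality. For bounded $P_0$, the vector $x$ has density $e^{O(d)}$ on a ball of volume $e^{O(d)}$, which gives (P1). Property (P2) then follows from concentration of product measures in Hamming distance. Indeed, changing $\delta'd$ coordinates moves $x$ by $O(\sqrt{\delta'd})$, and $|x|^2\ge d/2$ outside an exponentially unlikely event. The conditioning in case (L) preserves both properties.

**Continuity.** Let $w$ be a noise function bounded below by a fixed $b>0$. Let $\Lambda(\theta,\pi,w)$ be the mean of $n^{-1}\log Z_n(w)$ when the data are generated from $\theta$ and $\pi$ with Gaussian signals. We establish two facts.

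* **(i)** For $\theta$ in the support of the prior and admissible $\pi,w$, drawing any of the signals from ensemble (L) changes this mean by $o(1)$, uniformly.
* **(ii)** For each $\epsilon>0$ there is $\delta>0$ such that, for large $d$, moving $\theta$, $\pi$ and $w\ge b$ by at most $\delta$ changes $\Lambda$ by at most $\epsilon$. Noise functions are compared in the weak metric.

Make each change one datum at a time. The contribution of a datum to the mean of $\log Z_n$, given the other data, is

$$
\sum_M\mathbb E_S\big[\pi(M|\theta\cdot S)\log X^w(M|S)\big],\qquad X^w(M|S)=\int w(M|\theta'\cdot S)\,\mu(d\theta'). \tag{17}
$$

Here $\mu$ is the prior reweighted by the other data, and it is unaffected by the change. Fact (i) follows from Eq. 16.

For (ii), $\mu$ has density at most $b^{-n}C^d$ on the sphere. For fixed $\theta''$, the set $\{|\theta'\cdot\theta''|>1-\eta\}$ has uniform measure at most $(2\eta)^{(d-1)/2}$. Its $\mu$-measure is therefore $o(1)$ for a small constant $\eta$. Eq. 2 gives

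$$
\|X^w-X^{w'}\|_{L^2}^2\le\sum_k(1-\eta)^k\,|A_k(w)-A_k(w')|^2+o(1).
$$

Since the logarithm is Lipschitz on $[b,1]$, this handles changes in $w$.

It also lets us replace $w$, at uniformly small cost, by the blurred function $w_z$ of Eq. 3 with $z<1$ close to one. Then $\log X^{w_z}(M|S)$ is bounded and Lipschitz in $S$, with constants depending only on $b$ and $z$. Its conditional mean given $\theta\cdot S=r$ is a bounded Lipschitz function of $r$. Such functions form a compact subset of $L^2$, so Eq. 17 is uniformly weakly continuous in $\pi$. Finally, moving $\theta$ by $\delta$ amounts to rotating $S$ in one plane, which displaces it by $O(\delta)$ on average. This proves (ii).

**The mean.** For a fixed Lipschitz $w\ge b$, the prior mean of $\Lambda(\theta,w,w)$ is $-H[M_1,\dots,M_n|S_1,\dots,S_n]/n$. We can couple $\theta$ to $x/\sqrt d$ so that their mean distance vanishes. The resulting measurements can then be coupled to differ in $o(n)$ places on average. By Fano's inequality, their conditional entropies differ by $o(n)$. Eq. 6 therefore gives

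$$
\int\Lambda(\theta,w,w)\,p(d\theta)\to F_w(a)/a. \tag{18}
$$

By (ii), compactness, and continuity of $F$, this holds uniformly over all $w\ge b$. Apply (ii) and (P2) to the sets where $\Lambda$ is at least, and at most, its median. It follows that $\Lambda(\theta,w,w)$ is within any fixed tolerance of $F_w(a)/a$, except on a set of exponentially small prior mass.

**Proof of Lemma 4.** Put $\bar\pi=(1-\gamma)\pi+\gamma/K$. Changing one datum changes $\log Z_n(\bar\pi)$ by at most $\log(K/\gamma)$. Also, $P_\pi(\cdot|\theta)\le(1-\gamma)^{-n}P_{\bar\pi}(\cdot|\theta)$. By McDiarmid's inequality, the $P_\pi(\cdot|\theta)$-probability that $\log Z_n(\bar\pi)$ differs from its $P_{\bar\pi}(\cdot|\theta)$-mean by more than $\epsilon d$ is at most

$$
2(1-\gamma)^{-n}\exp\Big(-\frac{2\epsilon^2d^2}{n\log^2(K/\gamma)}\Big).
$$

This is exponentially small for a small enough constant $\gamma$, because $\gamma\log^2(K/\gamma)\to0$. By (i) and the preceding paragraph, that mean is within $\epsilon d$ of $dF_{\bar\pi}(a)$ outside an exponentially small set of $\theta$.

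It remains to remove the bar. Pointwise, $Z_n(\pi)\le(1-\gamma)^{-n}Z_n(\bar\pi)$. Conversely, Markov's inequality gives $P_\pi[Z_n(\bar\pi)>e^{\epsilon d}Z_n(\pi)]\le e^{-\epsilon d}$. Finally, $F_{\bar\pi}(a)\to F_\pi(a)$ uniformly in $\pi$ as $\gamma\to0$. Rescaling $\epsilon$ proves Eq. 10.

For Eq. 11, let $\Delta=|\log Z_n(\pi_d)-dF_{\pi_d}(a)|$. Under $P_{\pi_d}$ we have $Z_n\le1$ and $\mathbb E[1/Z_n]\le K^n$. Eq. 10 and the Cauchy–Schwarz inequality give, for a small constant $\tau>0$,

$$
\mathbb E_{P_{\pi_d}}e^{\tau\Delta}\le e^{\tau\epsilon d}+e^{-cd/2+O(\tau d)}\le2e^{\tau\epsilon d}.
$$

The inequality $\tau\,\mathbb E_\nu\Delta\le\mathrm{KL}(\nu\|P)+\log\mathbb E_Pe^{\tau\Delta}$ then shows that $\mathbb E_\nu\Delta=o(d)$, since $\epsilon$ is arbitrary. Lastly, $\mathbb E_\nu\log[\nu(D_n)/Z_n(\pi_d)]$ is the KL divergence between the laws of the data, which is $o(d)$. ∎

## Appendix C: sampled filters

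Here we prove Lemma 5. The function $\hat\pi$ is determined by a table of $BK$ counts, so

$$
H[\hat\pi]\le\log\binom{N+BK}{BK}=o(d).
$$

The same counting underlies maximum mutual information decoding and its randomized version (Csiszár and Körner, 1981; Merhav, 2017).

Let $W=\int e^{-\beta N\hat H(\theta)}p(d\theta)$. With the prior as reference measure for $\theta$, the pair $(\theta,D)$ has density $Z_N(\pi^*)e^{-\beta N\hat H(\theta)}/W$. By Eq. 7, the density of $P_{\hat\pi}$ at the same point is $e^{-N\hat H(\theta)}$. The left side of Eq. 12 therefore equals

$$
H[\hat\pi]+\mathbb E\log Z_N(\pi^*)-\mathbb E\log W.
$$

It is nonnegative, so it suffices to show that $\mathbb E\log W\ge\mathbb E\log Z_N(\pi^*)-o(d)$.

Give each bin an independent random label, distributed as the Gaussian average of $\pi^*$ over that bin. This defines a noiseless readout $M=g_d(R)$. Each component of each of its Hermite coefficients has variance at most $1/B$, and has mean tending to the corresponding coefficient of $\pi^*$. We can therefore fix labelings for which these readouts converge weakly to $\pi^*$. Then

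$$
w_d(M|r)=(1-\gamma)\,\mathbf 1\{M=g_d(r)\}+\gamma/K
$$

converges weakly to $\bar\pi^*=(1-\gamma)\pi^*+\gamma/K$. By facts (i) and (ii) of Appendix B,

$$
\mathbb E\log Z_N(w_d)=\mathbb E\log Z_N(\bar\pi^*)+o(d)\ge\mathbb E\log Z_N(\pi^*)+N\log(1-\gamma)-o(d). \tag{19}
$$

For a given $\theta$, let $f$ be the fraction of data with $M_i\ne g_d(\theta\cdot S_i)$. Then $\prod_iw_d(M_i|\theta\cdot S_i)\le\gamma^{fN}$. Fano's inequality gives $\hat H(\theta)\le H_2(f)+f\log K$, where $H_2$ is the binary entropy. Maximizing over $f$,

$$
\beta\hat H(\theta)+f\log\gamma\le\beta\log(1+K\gamma^{1/\beta}).
$$

Hence $W\ge(1+K\gamma^{1/\beta})^{-\beta N}Z_N(w_d)$. Combine this with Eq. 19, and let $d\to\infty$ and then $\gamma\to0$. ∎

## Appendix D: limits on accuracy

Here we prove Lemma 6. Consider the law under which $(\theta,D_n)\sim P_{\pi_d}$, and $v$ is drawn from its original conditional distribution given $D_n$ alone. The original law has KL divergence $o(d)+I[v;\theta|D_n]=o(d)$ from this one. So it suffices to show that, under the new law, $E=\{(v\cdot\theta)^2\ge z\}$ is exponentially unlikely for each $z\in(q_\pi(a),1)$.

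Write $h_0=h_\pi(q_\pi(a))$, and choose $\epsilon>0$ with $5\epsilon<h_0-h_\pi(z)$. Generate $k=\lfloor\delta d\rfloor$ further data from $\theta$ and $\pi_d$, using Gaussian signals. Given $D_n$, $v$ and the new signals, the new measurements have probability $Q=Z_{n+k}(\pi_d)/Z_n(\pi_d)$. By Eqs. 5 and 10, for a small constant $\delta$,

$$
\log Q\le-k\,(h_0-2\epsilon) \tag{20}
$$

outside an exponentially unlikely event.

Let $w$ be a continuous noise function that is bounded below by a positive constant. Given $v$ and $\theta$, the mean of $-\log w(M|v\cdot S)$ for a new datum is jointly continuous in $\rho=v\cdot\theta$ and in the noise function that generates $M$. At $\pi$, its infimum over $w$ is $h_\pi(\rho^2)$. By compactness there is a finite set $\mathcal W$ such that, for large $d$ and every $\rho$ with $\rho^2\ge z$, some $w\in\mathcal W$ has mean loss at most $h_\pi(z)+\epsilon$ under $\pi_d$.

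Let $Q_w$ be the product of $w(M_i|v\cdot S_i)$ over the new data. Given $E$, the law of large numbers shows that, with probability at least $1/2$,

$$
\max_{w\in\mathcal W}\log Q_w\ge-k\,(h_\pi(z)+2\epsilon). \tag{21}
$$

On the other hand, $\mathbb E[Q_w/Q]\le1$. So, outside an event of probability at most $|\mathcal W|e^{-\epsilon k}$, we have $\log Q_w\le\log Q+\epsilon k$ for all $w\in\mathcal W$. This bound cannot hold together with Eqs. 20 and 21. Hence $E$ is exponentially unlikely. ∎

## Appendix E: predictions

Here we prove Lemma 7.

*Part (a).* By Eq. 13, the law of $(\theta,D,Y)$ has KL divergence $o(d)$ from $P_{\pi_d}\otimes\mathrm{law}(Y)$. The chain rule gives

$$
\sum_{i=1}^N\mathbb E\,\mathrm{KL}\big(\mathrm{law}(S_i,M_i|\theta,D_{i-1},Y)\,\big\|\,p(S)\,\pi_d(M|\theta\cdot S)\big)=o(d).
$$

Averaging both arguments over $\theta\sim\mu_i$ and using convexity, we obtain

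$$
\sum_{i=1}^N\mathbb E\,\mathrm{KL}(\nu_i\,\|\,pX_i)=o(d). \tag{22}
$$

Pinsker's inequality proves (a).

*Part (c).* Let $V_t$ be the conditional covariance of $(\theta^0,\dots,\theta^m)$ given $(D_{i-1},Y)$, at a fixed value of $t$. The Gaussian channel satisfies

$$
\frac{d}{dt}\,\mathbb E\operatorname{tr}V_t=-\mathbb E\operatorname{tr}V_t^2
$$

(Payaró and Palomar, 2009). Since $\operatorname{tr}V_0\le m+1$, averaging over $t$ gives $\mathbb E\operatorname{tr}V_t^2\le(m+1)/\sqrt d$ for every $i$. The covariance of $\mu_i$ thus vanishes in Frobenius norm. Consequently,

$$
\theta\cdot u_i-\sqrt{r_i}\to0,\qquad\theta'\cdot\theta''-r_i\to0, \tag{23}
$$

where $\theta',\theta''$ are independent draws from $\mu_i$.

Represent the random index as $i=\lceil aN/\alpha\rceil$ with $a$ uniform on $(0,\alpha)$. For each $a$, Eq. 13 lets us apply Lemma 6 to $(\theta,D_{i-1})$ and $v=u_i$. By Eq. 5, $q_\pi$ is nondecreasing and so almost everywhere continuous. Hence

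$$
r_i\le q_\pi(i/d)+o(1) \tag{24}
$$

in probability. In particular, $r_i$ stays bounded away from one with probability tending to one.

By Eq. 2, the squared $L^2$ distance between $X_i(\cdot|G)$ and $(\pi_d)_{r_i}(\cdot|u_i\cdot G)$ is

$$
\sum_k|A_k(\pi_d)|^2\,\Big\langle(\theta'\cdot\theta'')^k-2(\sqrt{r_i}\,\theta'\cdot u_i)^k+r_i^k\Big\rangle,
$$

where the brackets average over $\mu_i\otimes\mu_i$. As $y\to r$, we have $\sup_k|y^k-r^k|\to0$, uniformly for $r\ge0$ bounded away from one. So the sum vanishes by Eq. 23. Eq. 3 lets us replace $\pi_d$ by $\pi$, which proves (c).

*Part (b).* By Eqs. 11 and 13,

$$
\sum_{i=1}^N\mathbb E\log\nu_i(S_i,M_i)=\mathbb E\log\nu(D)+I[Y;D]=dF_\pi(\alpha)+o(d).
$$

The $i$th term on the left is the mean of $\mathrm{KL}(\nu_i(S)\|p(S))-H_{\nu_i}[M|S]$. By Eq. 22, these divergences sum to $o(d)$. For a uniformly random $i$, therefore,

$$
\mathbb E\,H_{\nu_i}[M|S]\to-F_\pi(\alpha)/\alpha.
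$$

Because $M$ takes $K$ values, conditional entropy is uniformly continuous in total variation, whatever the space of signals. We may thus replace $\nu_i$ by $pX_i$ using (a), make the signal Gaussian using Eq. 16, and apply (c). Together with Eq. 5, this yields

$$
\mathbb E\,h_\pi(r_i)\to-\frac{F_\pi(\alpha)}\alpha=\frac1\alpha\int_0^\alpha h_\pi(q_\pi(a))\,da.
$$

The bounded variable $h_\pi(r_i)-h_\pi(q_\pi(i/d))$ therefore has mean tending to zero. By Eq. 24 its negative part vanishes, so the variable itself tends to zero. Since $h_\pi$ is continuous and strictly decreasing, $r_i-q_\pi(i/d)\to0$. The other assertion in (b) is contained in Eq. 23. ∎
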